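# Periodic Orbits of the Unperturbed Hassouni–Moudafi Algorithm for Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the Lipschitz constant of $I-\alpha(T-A)$ may be if the unperturbed Hassouni–Moudafi algorithm is to converge for every convex $\varphi$ and every $\delta$-strongly monotone, $\sigma$-Lipschitz $g$. For $k=2\sqrt{1-2\delta+\sigma^2}\le1$ we find the exact threshold, which is that of the linear problems. For each $k\in(1,2)$, orbits of period three make this false for some $\delta,\sigma$. For all $k<2$ the threshold is, up to absolute factors, the smaller of the linear threshold and $(2-\delta)^{1/4}$.

## 1. Introduction and Preliminaries

Hassouni and Moudafi [4] studied the following variational inclusion in a real Hilbert space $H$:

Find $u\in H$ such that
$$0\in T(u)-A(u)+\partial\varphi(g(u)).\tag{1.1}$$

Here $\varphi$ is proper, convex and lower semicontinuous. With $\alpha>0$ and $J=(I+\alpha\partial\varphi)^{-1}$, their method is the iteration
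$$u_{n+1}=F(u_n),\qquad F(u)=u-g(u)+J\big(g(u)-\alpha(T(u)-A(u))\big),\tag{1.2}$$
together with a perturbed form of it. They take $T$ and $g$ strongly monotone with constants $\beta,\delta$, and $T,A,g$ Lipschitz with constants $\gamma,\mu,\sigma$. Their proof gives convergence when $\theta<1-k$, where
$$k=2\sqrt{1-2\delta+\sigma^2},\qquad \theta=\sqrt{1-2\alpha\beta+\alpha^2\gamma^2}+\alpha\mu .\tag{1.3}$$
In particular they need $k<1$. The number $\theta$ is a Lipschitz constant of
$$Y=I-\alpha(T-A).$$
We ask how far the bound $1-k$ can be raised.

When $\varphi$ is an indicator function, (1.2) is the projection method for the variational inequalities of Siddiqi and Ansari [11]. If moreover $A=0$, then (1.1) is a quasivariational inequality with a moving set. Nesterov and Scrimali [10] proved it uniquely solvable when $I-g$ has Lipschitz constant less than $\beta/\gamma$. Wachsmuth [12] showed by linear examples that this is sharp.

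When $g=\lambda I$, the substitution $v=\lambda u$ turns (1.2) into the relaxed forward–backward method
$$v_{n+1}=v_n+\lambda\big(J(v_n-\alpha B(v_n))-v_n\big),\qquad B(v)=(T-A)(v/\lambda).\tag{1.4}$$
For $b$-cocoercive $B$, the theory of averaged mappings requires $\alpha<2b(2-\lambda)$; see [1]. A larger range is known when $B$ is the gradient of a quadratic function [2].

It is natural to guess that linear problems are always the worst ones. In control theory, the analogous guess is Kalman's conjecture. It is false in general [5], and it also fails for the heavy-ball method [3, 7]. We show that for (1.2) the guess is right up to the value $k=1$ of [4], and no further.

For $0<\delta\le\sigma$, let $P(\delta,\sigma,\theta)$ be the class of all problems in which $g$ is $\delta$-strongly monotone and $\sigma$-Lipschitz and $Y$ is $\theta$-Lipschitz. The space $H$ and the function $\varphi$ are arbitrary. In our examples we specify only $Y$ and take $\alpha=1$, $T=I$, $A=Y$, so that (1.3) holds for them.

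We call a problem *linear* if $g$, $Y$ and $J$ are affine. We call it *convergent* if it has a solution to which every sequence (1.2) converges strongly. Put
$$\theta^*(\delta,\sigma)=\sup\{\theta:\text{ every problem in }P(\delta,\sigma,\theta)\text{ is convergent}\}.$$

We write $\kappa=k/2$ and $\rho=\sqrt{\sigma^2-\delta^2}$, and assume throughout that $k<2$. For $k\ge2$ no $\theta$ is admissible: take $H=\mathbb C$, $g=(\delta+i\rho)I$ and $J=0$. Set $\bar\delta=2-\delta$, $\bar\sigma=\sqrt{\bar\delta^2+\rho^2}$ and
$$\theta_L=\begin{cases}\delta/\sigma&\text{if }\sigma^2\le\delta,\\ \bar\delta/\bar\sigma&\text{if }\bar\sigma^2\le\bar\delta,\\ \sqrt{1-\kappa^2}&\text{otherwise.}\end{cases}\tag{1.5}$$
Note that $\theta_L=1$ when $\delta=\sigma$.

In Section 2 we show that $\theta_L$ is the threshold for linear problems. We also show that $\theta^*=\theta_L$ whenever $7\delta\le2\sigma^2+6$, which includes all cases with $k\le1$.

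In Section 3 we construct periodic orbits. They show that $\theta^*<\theta_L$ when $\delta=\sigma>3/2$. We then prove, for all $k<2$, that
$$\min\Big\{\frac{\theta_L}{72},\ \frac{(2-\delta)^{1/4}}8\Big\}\le\theta^*\le\min\big\{\theta_L,\ 4(2-\delta)^{1/4}\big\}.\tag{1.6}$$
Thus, for $g=\lambda I$ and $\lambda\uparrow2$, linear problems allow every $\theta<1$, while the true threshold tends to zero like $(2-\lambda)^{1/4}$. If $T-A$ is affine and $\varphi$ is arbitrary, the threshold tends to $1/\sqrt2$.

The multipliers we use are those of Zames and Falb [14] and Willems and Brockett [13]. The homotopy in Lemma 2.2 is due to Megretski and Rantzer [8], and such tools were applied to algorithms in [7]. The construction of cycles from roots of unity and polytopes follows an idea of Goujaud, Taylor and Dieuleveut [3].

## 2. Convergence of the Iterative Algorithm

For $\lambda\ge0$, expanding the square shows that $g-\lambda I$ is $r_\lambda$-Lipschitz, where
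$$r_\lambda^2=\sigma^2-2\lambda\delta+\lambda^2=\rho^2+(\lambda-\delta)^2.$$
In the three cases of (1.5), let $\lambda_0$ be $\sigma^2/\delta$, $2-\bar\sigma^2/\bar\delta$ and $1$, respectively. Then $0<\lambda_0<2$ and
$$r_{\lambda_0}^2=(1-\theta_L^2)\min\{\lambda_0,2-\lambda_0\}^2.\tag{2.1}$$
Moreover, $\lambda_0\le3/2$ exactly when $2\bar\sigma^2\ge\bar\delta$, that is, when $7\delta\le2\sigma^2+6$. We shall also use the identity
$$2\operatorname{Re}\langle v-\eta,v-\xi\rangle+\|\xi\|^2+\|\eta\|^2=\|v\|^2+\|\xi+\eta-v\|^2.\tag{2.2}$$

The first lemma is the elementary counterpart of the solvability results in [10, 12].

**Lemma 2.1.** *For a problem in $P(\delta,\sigma,\theta)$, the mapping $F$ is $\sqrt{\kappa^2+\theta^2}$-Lipschitz. If $\theta<\theta_L$, the problem has exactly one solution.*

*Proof.* By the definition of $J$,
$$u'=F(u)\iff Y(u)-u'\in\alpha\,\partial\varphi\big(u'-u+g(u)\big).\tag{2.3}$$
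In particular, the solutions are the fixed points of $F$. Let $v,\xi,\eta$ be the increments of $F$, $I-g$, $Y$ between two points. Monotonicity of $\partial\varphi$ gives $\langle v-\eta,v-\xi\rangle\le0$. Hence $\|v\|^2\le\|\xi\|^2+\|\eta\|^2$ by (2.2), which proves the first assertion.

Replacing $g$ by $g/\lambda_0$ and $\varphi$ by $\varphi(\lambda_0\,\cdot)/\lambda_0$ leaves (1.1) unchanged. By (2.1), $I-g/\lambda_0$ is $\sqrt{1-\theta_L^2}$-Lipschitz. The same argument then shows that the new $F$ is a contraction if $\theta<\theta_L$. ▌

From now on $z$ lies on the unit circle, and integrals refer to its normalized measure. Complex inner products are linear in the first variable. We put
$$D=|1-z|^2,\qquad E=|1+z|^2,$$
so that $D+E=4$ and $DE=|1-z^2|^2$.

**Definition 2.1.** A *multiplier* is a function $Z=\sum_{j\in\mathbb Z}Z_jz^j$ with real summable coefficients such that $Z(1)\ge0$ and $Z_j\le0$ for $j\ne0$. A *test form* $Q_z(u,x,y)$ is a finite sum of terms of the types

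(i) $2\operatorname{Re}\big(Z\langle zu-y,(z-1)u+x\rangle\big)$,

(ii) $\psi\,(\|y\|^2-\theta^2\|u\|^2)$,

(iii) $\psi\,(\|x-\lambda u\|^2-r_\lambda^2\|u\|^2)$, with $\lambda\ge0$,

where the weights $Z$ are multipliers and the weights $\psi$ are real-valued multipliers. If $J$ is affine, we allow any continuous $Z$ with $\operatorname{Re}Z\ge0$. If $Y$ (resp. $g$) is affine, we allow any continuous $\psi\ge0$ in (ii) (resp. (iii)).

For example, $1$, $D$ and $DE$ are real-valued multipliers. A test form is given by a Hermitian $3\times3$ matrix depending continuously on $z$.

Suppose that $\theta<\theta_L$, and choose $t>0$ with $(1+t)\theta^2<\theta_L^2$. Put $a=1+(\lambda_0-1)\bar z$. Let $Q^0_z$ be the sum of the expressions (i), (ii), (iii) with weights $a$, $(1+t)|a|^2$, $1$, and with $\lambda=\lambda_0$. These weights need not be multipliers. Applying (2.2) with $v=azu$, $\eta=ay$, $\xi=\lambda_0u-x$ gives
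$$Q_z^0=\|\xi+\eta-v\|^2+t|a|^2\|y\|^2+\big(|a|^2(1-(1+t)\theta^2)-r_{\lambda_0}^2\big)\|u\|^2.$$
Since $|a|\ge\min\{\lambda_0,2-\lambda_0\}$, (2.1) shows that $Q_z^0$ is positive definite for every $z$.

**Lemma 2.2.** *Let a problem in $P(\delta,\sigma,\theta)$, $\theta<\theta_L$, have a test form that is positive definite for all $z\ne1$. Then it is convergent, and there are $C>0$ and $\varrho<1$ such that its solution $u^*$ satisfies*
$$\|u_n-u^*\|\le C\varrho^n\|u_0-u^*\|\qquad\text{for all }u_0.\tag{2.4}$$
*If $\delta=\sigma$, positive definiteness is needed only on the subspace $x=\delta u$.*

*Proof.* Freezing the three weights of $Q^0$ at their values at $z=1$ gives a test form that is positive definite near $z=1$. Add a small positive multiple of it to the given form. By compactness, the resulting test form satisfies $Q_z\ge c_0\|u\|^2$ on the whole circle, for some $c_0>0$.

The solution $u^*$ exists by Lemma 2.1. In (2.3), translate the variables and subtract from $\alpha\varphi$ its supporting affine function at $g(u^*)$ with slope $Y(u^*)-u^*$. We may then assume that
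$$u^*=g(0)=Y(0)=0,\qquad \varphi\ge0=\varphi(0).$$
If $\delta=\sigma$, we now have $g=\delta I$, so only triples with $x=\delta u$ occur below.

*An a priori estimate.* Take any $(u_n)\in\ell^2(\mathbb Z;H)$, and put
$$e_n=u_{n+1}-F(u_n),\qquad x_n=g(u_n),\qquad y_n=Y(u_n),$$
$$p_n=F(u_n)-u_n+x_n,\qquad q_n=y_n-F(u_n).$$
All these sequences belong to $\ell^2$, and $q_n\in\alpha\partial\varphi(p_n)$. Since $0\le\alpha\varphi(p_n)\le\langle q_n,p_n\rangle$, the values $\varphi(p_n)$ are summable. Hence, for every $j$,
$$\sum_n\langle q_n,p_n-p_{n-j}\rangle\ge\alpha\sum_n\big(\varphi(p_n)-\varphi(p_{n-j})\big)=0 .$$
Write $\hat u=\sum u_nz^{-n}$. A multiplier has the form $Z=Z(1)+\sum_{j\ne0}|Z_j|(1-z^j)$, so Parseval's identity gives
$$\int\operatorname{Re}\big(Z\langle\hat q,\hat p\rangle\big)\ge0.\tag{2.5}$$
A real-valued multiplier is a nonnegative combination of $1$ and the functions $|1-z^j|^2$. By Parseval's identity and the Lipschitz bounds, the terms (ii) and (iii), evaluated at $(\hat u,\hat x,\hat y)$, therefore have nonpositive integrals.

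In the affine cases these inequalities hold pointwise in $z$, which justifies the additional weights. This is clear for $g$ and $Y$. If $J$ is affine, it is now linear. It is self-adjoint, being a gradient [9], and $0\le J\le I$. Since $\hat p=J(\hat p+\hat q)$, the number $\langle\hat q,\hat p\rangle$ is real and nonnegative.

We have $z\hat u-\hat y=\hat e-\hat q$ and $(z-1)\hat u+\hat x=\hat e+\hat p$. Consequently
$$c_0\|u\|_{\ell^2}^2\le\int Q_z(\hat u,\hat x,\hat y)\le C_1\|e\|_{\ell^2}\big(\|u\|_{\ell^2}+\|e\|_{\ell^2}\big),$$
and so
$$\|u\|_{\ell^2}\le C\|e\|_{\ell^2}.\tag{2.6}$$
Here $C>1$ depends only on the test form and on $\delta,\sigma,\theta$.

*Homotopy.* For $0\le\tau\le1$, define $F_\tau$ from the data $(1-\tau)\delta I+\tau g$, $\tau Y$ and $\varphi$. These data remain in the class, and affine data remain affine. Thus (2.6) holds for every $F_\tau$. Also
$$\|F_\tau(v)-F_{\tau'}(v)\|\le C_2|\tau-\tau'|\,\|v\|.$$

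Call $\tau$ *stable* if every sequence with $u_n=0$ for $n<0$ and $u_{n+1}=F_\tau(u_n)+e_n$, $e\in\ell^2$, belongs to $\ell^2$. The value $0$ is stable, because $F_0(v)=-(I-J)((\delta-1)v)$ is a contraction.

Let $\tau$ be stable, and let $\|\cdot\|_N$ be the $\ell^2$ norm over the indices $n\le N$. Truncating the errors in (2.6) gives $\|u\|_N\le C\|e\|_N$ for arbitrary errors. A sequence generated by $F_{\tau'}$ with errors $e$ therefore satisfies
$$\|u\|_N\le C\|e\|_N+CC_2|\tau-\tau'|\,\|u\|_N .$$
So $\tau'$ is stable if $CC_2|\tau-\tau'|\le1/2$. After finitely many steps we find that $1$ is stable.

Taking $e_{-1}=u_0$ and all other errors zero, we obtain $\sum_{n\ge0}\|u_n\|^2\le C^2\|u_0\|^2$ for every orbit of $F$. Applied to the orbit starting at $u_n$, this shows that $\sum_{j\ge n}\|u_j\|^2$ is multiplied by at most $1-C^{-2}$ at each step. This proves (2.4). ▌

**Theorem 2.1.** *Let $k<2$.*

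*(a) All linear problems in $P(\delta,\sigma,\theta)$ are convergent if and only if $\theta<\theta_L$.*

*(b) Suppose that $7\delta\le2\sigma^2+6$, as is the case when $k\le1$. Then all problems in $P(\delta,\sigma,\theta)$ are convergent if and only if $\theta<\theta_L$, and in that case (2.4) holds.*

*Proof.* If $k\le1$, then $\delta\le3/2$, and so $2\sigma^2+6-7\delta\ge(3-2\delta)(2-\delta)\ge0$.

Let $\theta<\theta_L$. For a linear problem, $Q^0$ is a test form, and Lemma 2.2 applies.

In case (b), the number $c=\lambda_0-1$ lies in $(-1,1/2]$. If $c\le0$, then $a=1+c\bar z$ and $|a|^2=(1+c)^2-cD$ are multipliers, so $Q^0$ is again a test form. If $0<c\le1/2$, then
$$Da=(1-z)+(1-2c)(1-\bar z)+c(1-\bar z^2),\qquad D|a|^2=(1-c)^2D+cDE$$
are multipliers, so $DQ^0$ is a test form. Lemma 2.2 applies in both cases.

It remains to find a linear problem with $\theta=\theta_L$ that is not convergent. Regard $\mathbb C^2$ as a real Hilbert space, but compute with its complex inner product. Take
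$$g=\operatorname{diag}(\delta+i\rho,\ \delta-i\rho),\qquad X=I-g.$$
For unit vectors $u$ we have $\|Xu\|=\kappa$, and $|\langle Xu,u\rangle|$ takes every value in $[\,|1-\delta|,\kappa]$. Choose a unit vector $u$ and a number $z$ with $|z|=1$ such that
$$\langle Xu,u\rangle=sz,\qquad s=\max\{|1-\delta|,\kappa^2\}.$$
Then $p=zu-Xu$ satisfies $\|p\|^2=1-2s+\kappa^2>0$ and $\langle p,zu\rangle=1-s$.

Let $\varphi$ be the indicator function of $\mathbb Cp$, so that $J$ is the orthogonal projection onto $\mathbb Cp$. Let $Y=\langle\cdot,u\rangle J(zu)$. Its norm is
$$\frac{1-s}{\sqrt{1-2s+\kappa^2}}=\theta_L,$$
since the three cases of (1.5) correspond to $s=1-\delta$, $s=\delta-1$ and $s=\kappa^2$. As $Yu-zu\perp\mathbb Cp$, (2.3) gives $F(u)=zu$. The mapping $F$ is complex-linear, so the orbit of $u$ is $z^nu$. It does not tend to the solution $0$. ▌

## 3. Periodic Orbits

The next two lemmas concern $g=(1+c)I$ with $0<c<1$. The first produces periodic orbits, and the second excludes them.

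**Lemma 3.1.** *Let $z_1,\dots,z_d$ be $N$th roots of unity, let $v_j,w_j\in\mathbb C$, and put*
$$b_j=(w_j-v_j)\,\bar v_j\,(1+cz_j).\tag{3.1}$$
*Suppose that, for every integer $n$,*
$$\operatorname{Re}\sum_jb_j(1-z_j^n)\ge0,\tag{3.2}$$
$$\sum_j\big(\theta^2|v_j|^2-|w_j|^2\big)|1-z_j^n|^2\ge0.\tag{3.3}$$
*Then $u_n=(z_j^nv_j)_j$ is an orbit of (1.2) in $\mathbb C^d$ for $g=(1+c)I$, some $\theta$-Lipschitz $Y$, and the indicator function $\varphi$ of a polytope. If $|w_j|\le\theta|v_j|$ for all $j$, then $Y$ can be taken linear.*

*Proof.* Put $y_n=(z_j^{n+1}w_j)_j$. By (3.3), the assignment $u_n\mapsto y_n$ is well defined and $\theta$-Lipschitz. Kirszbraun's theorem [6] extends it to a $\theta$-Lipschitz mapping $Y$ of the whole Euclidean space. Under the last hypothesis, a diagonal matrix will do.

Let $p_n=u_{n+1}+cu_n$ and $q_n=y_n-u_{n+1}$, and let $K$ be the convex hull of the finitely many points $p_n$. By (3.2),
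$$\operatorname{Re}\langle q_n,p_n-p_l\rangle=\operatorname{Re}\sum_jb_j(1-z_j^{n-l})\ge0 .$$
Thus $q_n$ is normal to $K$ at $p_n$. With $\varphi$ the indicator function of $K$, (2.3) gives $u_{n+1}=F(u_n)$. ▌

**Lemma 3.2.** *Let $\delta=\sigma=1+c$, let $Z$ be a multiplier, and put $m=(1+cz)Z$. Suppose that $\operatorname{Re}m\ge\theta_0|m|>0$ for $z\ne1$. If $\operatorname{Re}m$ is a multiplier, or if $Y$ is affine, then the problem is convergent whenever $\theta<\theta_0$.*

*Proof.* Note that $\theta_0\le1=\theta_L$. Add the term (i) with weight $Z$ to the term (ii) with weight $\theta_0^{-2}\operatorname{Re}m$. On $x=\delta u$ the sum is at least
$$\operatorname{Re}m\,\Big[(1-\theta^2/\theta_0^2)\|u\|^2+\big(\|u\|-\|y\|/\theta_0\big)^2\Big].$$
Lemma 2.2 applies. ▌

**Theorem 3.1.** *Let $1<k<2$ and $\delta=\sigma=1+k/2$. Then*
$$\Big(1+\frac{(k-1)^2}{3(1-k^2/4)}\Big)^{-1/2}\le\theta^*\le\Big(1+\frac{(k-1)^2}{3}\Big)^{-1/2}<\theta_L=1 .$$
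*When $\theta$ equals the upper bound, there is an orbit of period three in the plane, with $g,T,A$ linear and $J$ the projection onto a triangle.*

*Proof.* Here $c=k/2>1/2$. In Lemma 3.1 take
$$d=1,\qquad z_1=e^{2\pi i/3},\qquad v_1=1,\qquad w_1=\frac{1+z_1/2}{1+cz_1}.$$
Then $b_1=(c-\frac12)e^{-i\pi/3}$. Since $1-z_1^{\pm1}=\sqrt3\,e^{\mp i\pi/6}$, condition (3.2) holds. Moreover,
$$|w_1|^{-2}=\tfrac43(1-c+c^2)=1+\tfrac13(2c-1)^2,$$
which gives the orbit and the upper bound.

For the lower bound take $Z=D(2+\bar z)=2(1-z)+(1-\bar z^2)$. With $z=e^{i\omega}$,
$$m=D\big(2+c+(2c+1)\cos\omega+i(2c-1)\sin\omega\big).$$
Thus $\operatorname{Re}m=(1-c)D+(c+\frac12)DE$ is a multiplier. Since $(2+c)^2=(2c+1)^2+3(1-c^2)$, the Cauchy–Schwarz inequality gives
$$\sqrt{3(1-c^2)}\,|\sin\omega|\le2+c+(2c+1)\cos\omega .$$
Hence $|\operatorname{Im}m|\le(2c-1)\operatorname{Re}m/\sqrt{3(1-c^2)}$, and Lemma 3.2 applies. ▌

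The upper bound in Theorem 3.1 never falls below $\sqrt3/2$. A nonlinear $Y$ can do much more harm, because (3.3) allows one frequency to use the Lipschitz allowance of the others.

**Theorem 3.2.** *The inequalities (1.6) hold whenever $k<2$. If $\theta=4(2-\delta)^{1/4}<1$, then $P(\delta,\sigma,\theta)$ contains a uniquely solvable problem in $\mathbb R^6$ with a nonconstant periodic orbit.*

*Proof.* Put $\varepsilon=2-\delta$ and $c=1-\varepsilon$.

*The upper bound.* We know that $\theta^*\le\theta_L\le1$, so we may assume $s=\varepsilon^{1/4}<1/4$. Take $g=\delta I$ and $\theta=4s$. Choose $\nu\in(0,\pi/2)$, a rational multiple of $\pi$, such that
$$\ell=c\sin\nu\in[\tfrac95s^3,\ 2s^3].$$
We apply Lemma 3.1 to the following data, with $w_j$ determined by (3.1).

| $j$ | $z_j$ | $v_j$ | $b_j$ |
|---|---|---|---|
| 1 | $-1$ | $1$ | $-s^4$ |
| 2 | $-e^{i\nu}$ | $1$ | $3s^4+i\ell$ |
| 3 | $e^{i\nu}$ | $s$ | $2s^2+s^4-i\ell$ |

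For even $n$, the left side of (3.2) is $(2s^2+4s^4)(1-\cos n\nu)\ge0$. For odd $n$, it is at least $2s^2+2s^4-|b_2-b_3|$. This is nonnegative because
$$|b_2-b_3|^2\le(2s^2-2s^4)^2+16s^6=(2s^2+2s^4)^2 .$$

Next, $w_1=0$ and $1-c\cos\nu\le s^4+\ell^2/c\le\frac32s^4$. Therefore
$$|w_2|=\frac{1-c\cos\nu+3s^4}{|1-ce^{i\nu}|}\le\frac{9s^4}{2\ell}\le\frac52s,$$
$$|w_3|\le s+\frac{|b_3|}{s\,|1+ce^{i\nu}|}\le s+\frac{2.6\,s}{1.9}\le\frac52s .$$
So $|w_2|^2+|w_3|^2\le\theta^2$. For even $n$ this gives (3.3), since $z_2^n=z_3^n$. For odd $n$, the first term of (3.3) is $4\theta^2$. The other two sum to at least $-4\theta^2$, because $|1-z_2^n|^2+|1-z_3^n|^2=4$.

Lemma 3.1 now gives the orbit. The problem belongs to $P(\delta,\delta,\theta)$ with $\theta<1$, so its solution is unique by Lemma 2.1.

*The lower bound.* By Theorem 2.1 we may assume $\bar\sigma^2<\varepsilon/2$. Then $\theta_L=\varepsilon/\bar\sigma$. Let $\theta$ be less than the left side of (1.6), and put
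$$h=\max\{\sqrt\varepsilon,\ 80\rho^2/\varepsilon\}.$$
Since $\rho\le\bar\sigma$ and $64\cdot80<72^2$,
$$\frac{32\theta^2h}{\varepsilon}<\frac12,\qquad\frac{40\rho^2}{h\varepsilon}\le\frac12.\tag{3.4}$$
If $h>1/2$, then $\theta^2<\varepsilon<2\varepsilon-\bar\sigma^2=1-\kappa^2$, and $F$ is a contraction by Lemma 2.1.

Suppose then that $h\le1/2$, so that $\varepsilon\le h^2\le1/4$ and $c\ge3/4$. Put $f=1-h$, $W=E+h^2/2$ and
$$Z=\frac{DW}{1-fz^2},\qquad\psi=\frac{2D(h^3+2E)}h,\qquad\Psi=\frac{D(h+E)}h .$$
Both $\psi$ and $\Psi$ are real-valued multipliers. The function $Z$ is also a multiplier. Indeed, $Z(1)=0$, and its coefficients of odd or negative index are nonpositive. For $j\ge1$, the coefficient of $z^{2j}$ is $-h^2f^{j-1}+h^2f^j\le0$.

Fix $z\ne1$. Put $m=(1+cz)Z$, $M=\operatorname{Re}m$ and
$$L=hc+fD,\qquad\Delta=|1-fz^2|^2=h^2+fDE.$$
Expanding $(1+cz)(1-f\bar z^2)$ gives
$$M=\frac{DW}{\Delta}\Big(h\varepsilon+\frac{EL}2\Big),\qquad|m|^2=\frac{D^2W^2}{\Delta}(\varepsilon^2+cE).\tag{3.5}$$
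From $D+E=4$, $f\ge1/2$ and $c\ge3/4$ we obtain $L\le4$, $\Delta\le4W$ and
$$WL\ge fDE+\tfrac14h^2(D+E)=\Delta,\tag{3.6}$$
$$L(h^3+2E)\ge hE+\tfrac12h^3(D+E)\ge hW,\tag{3.7}$$
$$L(h+E)\ge\tfrac12h(D+E)=2h.\tag{3.8}$$

By (3.5) and (3.6), $M\ge D(h\varepsilon+2E)/4>0$. Since $\varepsilon\le h^2$, it follows that
$$\psi\le\frac{8h}{\varepsilon}M,\qquad\Psi\le\frac4{h\varepsilon}M.\tag{3.9}$$
We also claim that
$$|m|^2\le\psi M,\qquad|Z|^2\le\psi\Psi,\qquad|zZ+hD/2|^2\le4\Psi M.\tag{3.10}$$

For the first inequality, $(\varepsilon^2+cE)L\le2h\varepsilon+EL$ gives $|m|^2/M\le2DW/L$. This is at most $\psi$ by (3.7).

The second follows from $\Delta\ge h^2$ and $W^2\le(h^3+2E)(h+E)$.

For the third, write
$$zZ+\frac{hD}2=D\,\frac{zE+\frac h2(1+z)(1-fz)}{1-fz^2}.$$
The numerator of the fraction has squared modulus at most $(E+h\sqrt E)^2\le4EW$. By (3.5) and (3.8),
$$|zZ+hD/2|^2\le\frac{4D^2EW}{\Delta}\le\frac{8DM}{L}\le4\Psi M .$$

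Now build a test form from four terms:

- type (i) with weight $Z$;
- type (ii) with weight $4\psi$;
- type (iii) with $\lambda=c$ and weight $hD/2$;
- type (iii) with $\lambda=\delta$ and weight $10\Psi-hD/2$.

The last weight is a positive combination of $D$ and $DE$, hence a multiplier. With $\xi=x-\delta u$, the sum is
$$\begin{aligned}Q_z={}&2M\|u\|^2+2\operatorname{Re}\big[(zZ+hD/2)\langle u,\xi\rangle-\bar zm\langle y,u\rangle-Z\langle y,\xi\rangle\big]\\&+4\psi(\|y\|^2-\theta^2\|u\|^2)+10\Psi(\|\xi\|^2-\rho^2\|u\|^2).\end{aligned}$$
Put $U=\sqrt M\|u\|$, $V=\sqrt\psi\|y\|$ and $S=\sqrt\Psi\|\xi\|$. By (3.10), the mixed terms have absolute value at most
$$4US+2UV+2VS\le U^2+3V^2+9S^2.$$
Using (3.9), we conclude that
$$Q_z\ge\Big(1-\frac{32\theta^2h}\varepsilon-\frac{40\rho^2}{h\varepsilon}\Big)U^2+V^2+S^2 .$$
This is positive definite by (3.4), and Lemma 2.2 completes the proof. ▌

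Finally, we show that for $g=\lambda I$ the threshold cannot tend to zero if $T-A$ is affine. Define $\theta_a(\lambda)$ in the same way as $\theta^*(\lambda,\lambda)$, but using only problems with affine $Y$. The function $\varphi$ remains arbitrary.

**Theorem 3.3.** *For $1<\lambda<2$ one has $\theta_a(\lambda)\ge(1+(\lambda-1)^2)^{-1/2}$. Moreover, $\theta_a(\lambda)\to1/\sqrt2$ as $\lambda\uparrow2$.*

*Proof.* Put $c=\lambda-1$. By the binomial series, the principal branch $Z=(1-c^2\bar z^2)^{1/2}$ is a multiplier. For $z=e^{i\omega}$,
$$\big|\arg\big((1+cz)Z\big)\big|=\tfrac12\big|\arg(1-c^2+2ic\sin\omega)\big|\le\arctan c .$$
Lemma 3.2 gives the lower bound.

Now fix $\theta\in(1/\sqrt2,1)$, and let $G(z)=z(1-z^2)^{-1/2}$. By dominated convergence, $G(\tau z)\to G(z)$ in $L^1$ as $\tau\uparrow1$. The Taylor series therefore shows that $\int Gz^n\ge0$ for all $n$, and that $\int G=0$. For $z\ne\pm1$,
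$$|G|\ge1/\sqrt2,\qquad\arg\frac{G}{1+z}=\pm\frac\pi4 .$$
Choose $t>0$ so small that $\pi/4+\arcsin(\sqrt2\,t)<\arcsin\theta$. Next choose a smooth function $\chi$ with values in $[0,1]$, vanishing near $\pm1$, such that $b=\chi\,(t-G)$ is within $t/4$ of $t-G$ in $L^1$. The numbers $I_n=\int bz^n$ are summable, and
$$\operatorname{Re}I_0\ge3t/4,\qquad\operatorname{Re}I_n\le t/4\quad(n\ne0).$$

Take $N$ with $\sum_{|n|\ge N/2}|I_n|\le t/4$. Let $z_j$ run through all the $N$th roots of unity, and put $b_j=b(z_j)$. Then
$$\frac1N\sum_jb_jz_j^n=\sum_{l\in\mathbb Z}I_{n+lN}.$$
The real part is at least $t/2$ for $n=0$, and at most $t/2$ for $0<|n|\le N/2$. Thus (3.2) holds. Some $b_j$ is nonzero, and for this index $z_j\ne1$.

If $c$ is close enough to $1$, each nonzero number $-b_j/(1+cz_j)$ has argument of modulus at most $\arcsin\theta$. It can therefore be written as $v_j^2(1-\eta_j)$ with $v_j>0$ and $|\eta_j|\le\theta$. Put $w_j=\eta_jv_j$, and put $v_j=w_j=0$ when $b_j=0$. Then (3.1) and (3.3) hold, and Lemma 3.1 gives a nonconstant periodic orbit with linear $Y$. Hence $\theta_a(\lambda)\le\theta$ for all $\lambda$ close to $2$. ▌

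*Remark 1.* If $B$ is strongly monotone and $b$-cocoercive, then $I-\lambda\alpha B$ is a contraction for $\lambda\alpha<2b$. By Theorem 2.1, (1.4) therefore converges linearly for $0<\lambda\le3/2$ and $\alpha<2b/\lambda$. For $\lambda\ne1$ this exceeds the range $\alpha<2b(2-\lambda)$. By Theorem 3.1, $3/2$ is the largest relaxation for which contractivity of $I-\lambda\alpha B$ guarantees convergence.

*Remark 2.* Whenever (2.4) holds, convergence persists if one adds errors $e_n\to0$ and replaces $J$ by mappings $J_n$ such that
$$\sup_v\frac{\|J_n(v)-J(v)\|}{1+\|v\|}\to0 .$$
Indeed, take $N$ with $C\varrho^N\le1/2$. Since $F$ is Lipschitz, the perturbed iterates satisfy
$$\|u_{n+N}-u^*\|\le\big(\tfrac12+o(1)\big)\|u_n-u^*\|+o(1).$$
We make no such claim under the merely pointwise convergence of $J_n$ assumed in [4]. The exact value of $\theta^*$ for $7\delta>2\sigma^2+6$ is also left open.
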